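# Patient Variables versus Cuts: Size Bounds for Small-Coefficient Formulations of the Maximum Mortality Rate Clique Problem

Claude

*Autonomous unpublished manuscript*

Existing integer programs for the maximum mortality rate clique problem use either a variable for every patient or exponentially many cuts. We prove that this choice is essentially forced in the worst case when the disease variables have small integer coefficients. For every polynomial bound $N^d$ on these coefficients, we give instances with $\Theta(N)$ patients and a larger, but polynomial, number of diseases on which every exact formulation with $m$ auxiliary variables and $K$ constraints satisfies $(m+1)\log^4(KN)=\Omega(N)$. The auxiliary variables may be binary, integer, or continuous, with arbitrary real coefficients. Under the same coefficient bound and for a suitable frequency threshold, polynomial-size formulations need $N^{1-o(1)}$ auxiliary variables even if they may overstate mortality rates by $1/2$. In contrast, logarithmically many auxiliary variables and quasi-polynomially many constraints suffice on every instance whose frequency threshold is at least an inverse polylogarithmic fraction of the population, if a fixed error is allowed in the rate and the threshold.

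*Keywords*: Comorbidity graph; Logic-based Benders decomposition; Auxiliary variables; Formulation size

## 1. Introduction

Electronic health records make it possible to search a large population for combinations of diseases that are unusually lethal. Vaghfi Mohebbi et al. (2025) formalized this search as the *maximum mortality rate clique problem* (MMRCP). Among the cliques of a comorbidity graph that at least $\ell$ patients share, it seeks one whose patients die at the highest rate.

Vaghfi Mohebbi et al. (2026) compare two ways of modeling the MMRCP. Their mixed-integer linear programs have polynomial size, but carry variables for every patient and scale poorly as the cohort grows. Their logic-based Benders reformulation has no patient variables, but needs exponentially many no-good cuts. This leaves a basic question open. Could better cuts, together with a few well-chosen master variables, give a model that has neither drawback?

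The closest published lower bounds do not answer it. Jeroslow (1975) and Kaibel and Weltge (2015) prove exponential bounds for integer programs with *no* auxiliary variables. Cevallos et al. (2018) bound the *total* number of integer variables, which does not limit the auxiliary variables once the original variables may all be binary. Emdin et al. (2022) prove a trade-off between auxiliary variables and constraints for parity when every constraint is a *clause*. Linear inequalities are much stronger than clauses, since one equation and one auxiliary integer describe parity. Fixing the auxiliary variables shows that a formulation is an OR of ANDs of threshold gates. Williams (2014) discusses the difficulty of circuits with such gates at the bottom and obtains lower bounds for a function in NEXP.

### 1.1. Our Contributions

We answer the question for formulations of small *weight*, meaning that the disease variables have small integer coefficients. This class contains the cuts of Vaghfi Mohebbi et al. (2026) and the combinatorial Benders cuts of Codato and Fischetti (2006). Our hard instances have $N$ deceased patients and polynomially many more diseases than patients. The weight may be any polynomial in $N$ that is fixed before the instance is chosen.

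1. An exact formulation of polynomial size needs $\Omega(N/\log^4N)$ auxiliary variables. The patient-indexed formulation is therefore optimal in this class up to logarithmic factors. With at most $N^{1-\rho}$ auxiliary variables, $\exp(\Omega(N^{\rho/4}))$ constraints are needed (Theorem 2).
2. For suitable $\ell$, a polynomial-size formulation needs $N^{1-o(1)}$ auxiliary variables even if it may overstate mortality rates by $1/2$ (Theorem 3).
3. Approximation does help at quasi-polynomial size. If $\ell$ is at least an inverse polylogarithmic fraction of the population, then logarithmically many binary variables suffice for any fixed error, on every instance (Theorem 1).

The main tool is a bound on the corners of a polyhedron. Nazarov (2003) and Kane (2014) bound the measure of the boundary of a polyhedron with few facets. Such bounds are only polynomially small, whereas fixing the auxiliary variables leaves an exponentially small set of solutions. We show that a random point is *exponentially* unlikely to be nearly feasible while many linearly independent constraints are nearly tight. This allows us to replace an arbitrary small-weight system, on a suitable subcube, by a few equations and short clauses.

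Section 2 defines formulations and the hard instances, and Section 3 proves the upper bounds. Section 4 proves the corner bound, and Section 5 uses it to pass from inequalities to clauses. Section 6 establishes the lower bounds. Section 7 discusses limitations.

## 2. Problem Statement

Let $P$ be the set of patients and $\widetilde P\subseteq P$ the deceased patients. Let $V$ be a set of $n\geqslant2$ diseases, and let $D_i\subseteq V$ contain the diseases of patient $i$. For $C\subseteq V$, put
$$\operatorname{den}(C)=\{i\in P: C\subseteq D_i\},\qquad \operatorname{num}(C)=\operatorname{den}(C)\cap\widetilde P,\qquad \mu(C)=\frac{|\operatorname{num}(C)|}{|\operatorname{den}(C)|}.$$
Given an integer $1\leqslant\ell\leqslant|P|$, the set $C$ is *$\ell$-frequent* if $|\operatorname{den}(C)|\geqslant\ell$. The MMRCP maximizes $\mu(C)$ over the non-empty $\ell$-frequent cliques of a comorbidity graph on $V$. We identify sets of diseases with their incidence vectors.

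**Definition 1.** Let $0\leqslant\varepsilon<1$. An *$\varepsilon$-formulation* with $K$ constraints and $m$ auxiliary variables is a system of $K$ inequalities
$$Ax+Fy+fz\leqslant b,\qquad x\in\{0,1\}^V,\quad y\in Y\subseteq\mathbb R^m,\quad z\in\mathbb R,$$
with $A$ integral, that has the following two properties.

- **(F1)** For every non-empty $\ell$-frequent clique $x$, there is a $y$ such that $(x,y,\mu(x))$ is feasible.
- **(F2)** If $(x,y,z)$ is feasible, then $x$ is a non-empty clique, $|\operatorname{den}(x)|\geqslant(1-\varepsilon)\ell$, and $z\leqslant\mu(x)+\varepsilon$.

The formulation is *exact* if $\varepsilon=0$. Its *weight* is the largest absolute value of an entry of $A$. The set $Y$ and the real data $F,f,b$ are unrestricted.

Property (F1) concerns every feasible clique, so the model remains valid when side constraints on $x$ are added.

**Remark 1.** Rows may be rescaled before the weight is measured. Write $\mathcal H$ for Hamming distance. A non-trivial no-good cut $z\leqslant\mu(\tilde x)+(1-\mu(\tilde x))\mathcal H(x,\tilde x)$ has weight one after division by $1-\mu(\tilde x)$. The cover cuts, root inequalities, and branch-and-bound cuts of Vaghfi Mohebbi et al. (2026) also have weight one. So does their product linearization, which is exact and has $O(|P|)$ auxiliary variables when the graph is connected.

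**Definition 2.** Let $N\geqslant 2$ and let $w$ be even. The *block instance* $\mathcal I(N,w,\ell)$ has $n=Nw$ diseases, divided into blocks $V_1,\dots,V_N$ of size $w$. It has $N$ deceased patients, with $D_i=V\setminus V_i$, and $\ell$ survivors who have every disease.

This is the incidence pattern in the NP-hardness proof of Vaghfi Mohebbi et al. (2026), with wider blocks and with death and survival exchanged. Any two diseases have Ochiai coefficient at least $1-1/N$, and we take the comorbidity graph to be complete. Every non-empty $x$ is then an $\ell$-frequent clique, and
$$\mu(x)=\frac{k(x)}{k(x)+\ell},\tag{1}$$
where $k(x)$ is the number of *empty* blocks, those on which $x$ vanishes.

## 3. Formulations with Few Auxiliary Variables

We first show what batching the patients can achieve. Part (b) is an integer programming analogue of the depth-three circuits for approximate majority due to Ajtai (1983).

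**Theorem 1.** *Every instance of the MMRCP has the following formulations.*

*(a) For each integer $s\geqslant1$, an exact formulation of weight at most $s$ with $m=2\lceil|P|/s\rceil+O(\log 2|P|)$ and $K=O(|P|(n+1)^s+|P|^2+n^2)$.*

*(b) For each $\varepsilon\in(0,1)$, an $\varepsilon$-formulation of weight at most $s$ with $O(\log(n|P|))$ binary auxiliary variables and $K=n^{O(s)}$, where $s=O(\varepsilon^{-2}(|P|/\ell)\log 2|P|)$.*

*Proof.* Non-empty cliques are described by $O(n^2)$ inequalities of weight one. For $B\subseteq P$, let $c_B(x)=|B\cap\operatorname{den}(x)|$. For binary $x$,
$$c_B(x)=\min_{(u_i)}\sum_{i\in B}(1-x_{u_i})=\max_{B'\subseteq B}\sum_{i\in B'}\Big(1-\sum_{u\notin D_i}x_u\Big),$$
where $u_i$ ranges over $(V\setminus D_i)\cup\{*\}$ and $x_*=0$. Thus, if $|B|\leqslant s$, an upper or lower bound on $c_B(x)$ takes at most $(n+1)^s$ inequalities of weight at most $s$.

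We also use lookup tables on a vector $e$ of binary variables. For each pattern $\bar e$, we either forbid it by $\mathcal H(e,\bar e)\geqslant1$, or give it a value $v\geqslant0$ by $z\leqslant v+\mathcal H(e,\bar e)$.

(a) Divide $P$ into batches of size at most $s$. For each batch $B$, introduce variables equal to $c_B(x)$ and $c_{B\cap\widetilde P}(x)$. Let $e$ hold the binary digits of their respective totals $t$ and $q$. Forbid the patterns with $t<\ell$, and give the others the value $q/t$.

(b) Put $g=\max\{1,\lfloor\varepsilon^2\ell/(48\ln 2|P|)\rfloor\}$ and $s=\lfloor2|P|/g\rfloor$. Consider an $\ell$-frequent $x$ with $t=|\operatorname{den}(x)|$ and $q=|\operatorname{num}(x)|$. A partition of $P$ into $g$ batches *balances* $x$ if every batch $B$ satisfies
$$|B|\leqslant s,\qquad |c_B(x)-t/g|\leqslant\frac{\varepsilon t}{2g},\qquad |c_{B\cap\widetilde P}(x)-q/g|\leqslant\frac{\varepsilon t}{2g}.$$
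Assign the patients to batches independently and uniformly. The result balances $x$ with probability at least $1/2$. This is trivial if $g=1$ and follows from Chernoff bounds otherwise. Hence there is a list of at most $n+1$ partitions, all with batch sizes at most $s$, such that every $\ell$-frequent $x$ is balanced by one of them.

Use binary digits to encode an index into this list and three integers $q',t',t''$, each with a range that includes $0,\dots,s$. For every batch $B$ of the selected partition, require
$$c_{B\cap\widetilde P}(x)\geqslant q',\qquad t'\leqslant c_B(x)\leqslant t''.$$
The inequalities of the other partitions are relaxed by $s$ times the Hamming distance on the index digits. Forbid unused indices and all patterns with $gt'<(1-\varepsilon)\ell$ or $t''=0$. Give the remaining patterns the value $q'/t''+\varepsilon$.

Summing over the batches proves (F2). For (F1), select a partition that balances $x$ and take the tightest $q',t',t''$. Then $gt'\geqslant(1-\varepsilon/2)\ell$ and $q'/t''\geqslant(\mu(x)-\varepsilon/2)/(1+\varepsilon/2)\geqslant\mu(x)-\varepsilon$. □

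## 4. Corners of Polyhedra

In this section, $a_1,\dots,a_K\in\mathbb R^n$ have Euclidean norm at most one, and $g_j(x)=b_j-\langle a_j,x\rangle$. Fix $0<\eta\leqslant1$ and a positive integer $T$.

A sequence of vectors is *$\eta$-independent* if each is at distance at least $\eta$ from the span of its predecessors. Subsequences inherit this property. Let $\mathcal S$ be the set of $T$-tuples of indices whose vectors are $\eta$-independent. The *corner set* at tolerance $r$ is
$$E(r)=\{x:\ g_j(x)\geqslant-r\text{ for all }j,\text{ and some }S\in\mathcal S\text{ has }g_j(x)\leqslant r\text{ for all }j\in S\}.$$
Put $\tau=\eta^2/(220T)$. Both lemmas below are trivial when $\mathcal S$ is empty, so we assume that it is not.

**Lemma 1.** *The standard Gaussian measure of $E(\tau)$ is at most $3Ke^{-T}$.*

*Proof.* We push the corner set outward by an injective map that expands volume. Put
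$$\beta=\frac{e^4}{\eta^2},\qquad\phi_j=\max\{0,3\tau-g_j\},\qquad G_S=\frac\beta2\sum_{j\in S}\phi_j^2,\qquad G=\max_{S\in\mathcal S}G_S.$$
Let $S(x)$ be the first maximizing tuple, and define
$$v(x)=\nabla G_{S(x)}(x)=\beta\sum_{j\in S(x)}\phi_j(x)a_j,\qquad\Psi(x)=x+v(x).$$
The vector $v(x)$ is a subgradient of the convex function $G$. Therefore $\langle\Psi(x)-\Psi(x'),x-x'\rangle\geqslant\|x-x'\|^2$, and $\Psi$ is injective.

Let $x\in E(\tau)$. Every $\phi_j(x)$ is at most $4\tau$, and some tuple has $\phi_j(x)\geqslant2\tau$ for all of its members. Hence the set $S'(x)=\{j\in S(x):\phi_j(x)>0\}$ has at least $T/4$ elements.

Partition $E(\tau)$ into finitely many Borel sets according to $(S(x),S'(x))$. On each of them, $\Psi$ agrees with an affine map whose determinant is
$$\det\Big(I+\beta\sum_{j\in S'}a_ja_j^{\top}\Big)\geqslant\beta^{|S'|}\det\big(\langle a_i,a_j\rangle\big)_{i,j\in S'}\geqslant(\beta\eta^2)^{|S'|}\geqslant e^T.$$

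The coefficients in $v(x)$ sum to at most $4\beta\tau T\leqslant1$. Thus $v(x)$ is a convex combination of $0,a_1,\dots,a_K$. Let $\varphi$ be the Gaussian density and $u=\Psi(x)$. Then
$$\varphi(x)=\varphi(u)\,e^{\langle u,v(x)\rangle-\|v(x)\|^2/2}\leqslant\varphi(u)\Big(1+\sum_je^{\langle u,a_j\rangle}\Big).$$
Changing variables on each part and using injectivity gives
$$e^T\int_{E(\tau)}\varphi(x)\,dx\leqslant\int_{\mathbb R^n}\varphi(u)\Big(1+\sum_je^{\langle u,a_j\rangle}\Big)du\leqslant1+K\sqrt e\leqslant3K.\qquad\square$$

We transfer this bound to the cube by Lindeberg's replacement method, which Harsha et al. (2012) applied to polytopes with an additive error. Our probabilities are exponentially small, so we need a multiplicative error.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Suppose that all entries of the vectors $a_j$ have absolute value at most $n^{-1/2}$, and that $n\geqslant C_0(T^2\eta^{-2}\ln3K)^6$. Then a uniformly random $\xi\in\{-1,1\}^n$ lies in $E(\tau/2)$ with probability at most $22Ke^{-T}$.*

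*Proof.* Put $\theta=4T\ln(3K)/\tau$, and define
$$H_S=\sum_{j=1}^Ke^{-\theta(g_j+3\tau/4)}+\sum_{j\in S}e^{\theta(g_j-3\tau/4)},\qquad U=\sum_{S\in\mathcal S}\frac1{H_S},\qquad\Xi=\frac1{1+1/U}.$$
On $E(\tau/2)$, some $H_S$ is at most $2K(3K)^{-T}\leqslant1$, so $\Xi\geqslant1/2$. Outside $E(\tau)$, every $H_S$ is at least $(3K)^T$, so $\Xi\leqslant U\leqslant e^{-T}$. Consequently,
$$\tfrac12\mathbf 1_{E(\tau/2)}\leqslant\Xi\leqslant\mathbf 1_{E(\tau)}+e^{-T}.\tag{2}$$

Call a positive function $H$ *$\kappa$-smooth* if $|\partial_i^rH|\leqslant\kappa^rH$ for every coordinate $i$ and $r=1,2,3$. Sums preserve this property. The first three derivatives of $1/H$ are bounded in absolute value by $\kappa/H$, $3\kappa^2/H$, and $13\kappa^3/H$, so $1/H$ is $3\kappa$-smooth. Each exponential above is $(\theta/\sqrt n)$-smooth. Hence $\Xi$ is $\kappa$-smooth for $\kappa=27\theta/\sqrt n$. For large $C_0$, our assumption gives $\kappa\leqslant1$ and $9\kappa^3n\leqslant1$.

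Fix all coordinates but one, and let $q(t)$ be the resulting restriction of $\Xi$. Smoothness gives $q(0)e^{-|t|}\leqslant q(t)\leqslant q(0)e^{|t|}$. If $\zeta$ has mean zero and variance one, Taylor's theorem yields
$$\big|\mathbb Eq(\zeta)-q(0)-q''(0)/2\big|\leqslant\tfrac16\kappa^3q(0)\,\mathbb E\big[|\zeta|^3e^{|\zeta|}\big].$$
The last expectation equals $e$ for a random sign. By Cauchy–Schwarz, it is less than $15$ for a standard Gaussian. The two values of $\mathbb Eq$ therefore differ by at most $3\kappa^3q(0)$, and the Gaussian value is at least $q(0)/3$.

Replacing one Gaussian coordinate by a random sign thus increases $\mathbb E\Xi$ by a factor of at most $1+9\kappa^3$. All $n$ replacements together cost a factor of at most $e$. By (2) and Lemma 1, the required probability is at most $2e(3K+1)e^{-T}\leqslant22Ke^{-T}$. □

## 5. From Linear Inequalities to Clauses

From now on, we consider a block instance and an integer $W\geqslant1$ with
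$$w\geqslant(NW)^{100}.\tag{3}$$
In the remaining lemmas, $N$ exceeds a sufficiently large absolute constant. For a system with $K$ rows, we write $L=\ln(Kn)$.

Fix $\pi\in[1/N,1/16]$. A random *frame* $\omega$ is drawn independently in each block, as follows.

- With probability $1-\pi$, the block is *dense*, and each of its diseases receives an independent uniform bit.
- With probability $\pi$, the block is *light*, and one *probe* disease is chosen uniformly from each of its two halves.

Next, let $\alpha$ assign independent uniform bits to the probes. The vector $x(\omega,\alpha)$ has the chosen bits on the dense blocks, equals $\alpha$ on the probes, and is zero elsewhere.

The dense blocks will force the nearly tight rows to have low approximate rank. A row cannot anticipate which blocks are light, so the same dependence will hold at almost all probes.

**Lemma 3.** *Let $A$ be an integer matrix with $K$ rows and weight at most $W$. Let $L\leqslant M\leqslant N/3$ and $h=\lceil25L/\ln(1/\pi)\rceil$. Suppose that $Ax(\omega,\alpha)\leqslant b$ on an event $X$ of probability at least $e^{-M}$.*

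*Then there are a frame $\omega$, a conjunction $\Phi$ of clauses with at most $2h$ literals each, and a system $\Lambda\alpha=\sigma$ of at most $3M$ integer equations of weight at most $W$, such that:*

*(a) every $\alpha$ that satisfies $\Phi$ and $\Lambda\alpha=\sigma$ has $Ax(\omega,\alpha)\leqslant b$;*

*(b) a fraction at least $e^{-50ML}$ of all $\alpha$ satisfy $\Phi$, $\Lambda\alpha=\sigma$, and $(\omega,\alpha)\in X$.*

*Proof.* Put
$$T=\lceil2M\rceil,\qquad\lambda=\frac{L}{\ln(1/\pi)},\qquad t=\lceil12T\lambda\rceil,\qquad\eta=N^{-4}.$$
Note that $T\leqslant3M\leqslant N$. For a vector $a\in\mathbb R^V$, define the seminorms
$$\|a\|_i^2=\frac1w\sum_{v\in V_i}a_v^2,\qquad\|a\|_*^2=\sum_{i\text{ dense}}\|a\|_i^2.$$

Let $a_j$ be row $j$ of $A$, and let $g_j=b_j-\langle a_j,x(\omega,0)\rangle$. The probes change this slack by at most $2NW$. Call the frame *viable* if $g_j\geqslant-2NW$ for every $j$, and call row $j$ *tight* if $g_j\leqslant2NW$. Every frame that occurs in $X$ is viable. A row that is not tight holds for every $\alpha$.

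*Step 1: a small basis for the tight rows.* Choose a set $S$ of tight rows that maximizes $\operatorname{vol}(S)/\eta^{|S|}$. Here $\operatorname{vol}$ is the volume of the spanned parallelepiped with respect to $\|\cdot\|_*$, with $\operatorname{vol}(\varnothing)=1$, and ties are broken in a fixed order. This is a variant of the barycentric spanners of Awerbuch and Kleinberg (2008).

Deleting a row cannot improve the ratio, so $S$ is $\eta$-independent in $\|\cdot\|_*$. Adding or exchanging a row cannot improve it either. Orthogonal projection with respect to $\|\cdot\|_*$ therefore writes every tight row as
$$a_j=\sum_{s\in S}c_{js}a_s+r_j,\qquad|c_{js}|\leqslant1,\qquad\|r_j\|_*\leqslant\eta.\tag{4}$$
Equation (4) defines $r_j$ on all of $V$. Neither $S$ nor $r_j$ depends on the positions of the probes.

Condition on the set of dense blocks, and write their bits as $(1+\xi_v)/2$. Apply Lemma 2 to the rows $a_j/(W\sqrt n)$, with their entries in light blocks replaced by zero. The rescaled slacks are $2g_j/(W\sqrt n)$. The independence parameter becomes $\hat\eta=\eta/(W\sqrt N)$, and the tolerance becomes $4N/\sqrt n$. Since $T^2\ln3K\leqslant N^3$, assumption (3) gives
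$$n\geqslant C_0N^{72}W^{12}\geqslant C_0(T^2\hat\eta^{-2}\ln3K)^6,\qquad\frac{4N}{\sqrt n}\leqslant\frac{\hat\eta^2}{440T}.$$
Hence the probability that the frame is viable and $|S|\geqslant T$ is at most $22Ke^{-T}$.

*Step 2: the dense blocks predict most other blocks.* We use a determinant potential familiar from online learning (see Abbasi-Yadkori et al. 2011). Fix a non-empty set $R$ of at most $2T$ rows, and write $a(c)=\sum_{j\in R}c_ja_j$. Call block $i$ *novel for $R$* if some $c\in\mathbb R^R$ satisfies
$$\|a(c)\|_i^2>\frac1\pi\Big(\eta^2\|c\|_2^2+\sum_{i'<i,\ i'\text{ dense}}\|a(c)\|_{i'}^2\Big).\tag{5}$$
Each dense novel block multiplies the determinant of the quadratic form in parentheses by at least $1/\pi$. By a trace bound, this determinant grows in total by a factor of at most $(1+NW^2/\eta^2)^{|R|}\leqslant e^{2TL}$. Thus at most $2T\lambda$ novel blocks are dense.

If there are at least $t$ novel blocks, then at least half of the first $t$ are light. The novelty of a block depends only on the types of earlier blocks. This event therefore has probability at most
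$$2^t\pi^{t/2}\leqslant\pi^{t/4}\leqslant e^{-3TL}.$$
There are at most $K^{2T}$ choices of $R$. With probability at least $1-e^{-T}$, every such $R$ has fewer than $t$ novel blocks.

*Step 3: the residuals are small at most probes.* For a tight row $j$, let $J_j$ be the set of light blocks in which $|r_j|$ exceeds $1/(4N)$ at some probe. Condition on the block types and the dense bits, and suppose that $|S|<T$.

Fix $T$ tight rows, with repetitions allowed, and let $R$ be their union with $S$. If $j$ is one of these rows and block $i$ is not novel for $R$, then (4) and (5) give
$$\|r_j\|_i^2\leqslant\pi^{-1}\eta^2(T+1)\leqslant2N^2\eta^2.$$
By Markov's inequality, $\Pr[i\in J_j]\leqslant32N^2\|r_j\|_i^2\leqslant64N^4\eta^2$. The expected number of non-novel blocks in the union of the $T$ sets $J_j$ is therefore at most $64N^6\eta^2\leqslant\pi$. The probes of different blocks are independent, so this number reaches $t$ with probability at most $\pi^t\leqslant e^{-12TL}$. A union bound over the $K^T$ choices of rows leaves a failure probability of at most $e^{-T}$.

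The three steps fail with total probability at most $24Ke^{-T}\leqslant e^{-M}/2$. We can thus fix a viable frame $\omega$ for which none of them fails and $\Pr_\alpha[(\omega,\alpha)\in X]\geqslant e^{-M}/2$. For this frame, $|S|<T$, and any $T$ of the sets $J_j$ have a union of size at most $2t-2<Th$.

Starting from $Z=\varnothing$, add $J_j$ to $Z$ whenever $|J_j\setminus Z|\geqslant h$. This can happen fewer than $T$ times. At the end, $|Z|<Th$, and $|J_j\setminus Z|<h$ for every tight row $j$.

*Step 4: the clauses.* Let $\Lambda$ be the submatrix of $A$ with the rows in $S$ and the columns of the probes. Suppose that $\Lambda\alpha=\Lambda\alpha'$, and that $\alpha$ and $\alpha'$ agree on the blocks in $J_j$. By (4), the corresponding values of $\langle a_j,x\rangle$ differ by at most $2N/(4N)=1/2$. They are integers, so they are equal.

Now fix the value $\sigma$ of $\Lambda\alpha$ and the probe bits in $Z$. Among the remaining assignments, the validity of a tight row $j$ depends only on the probe bits in $J_j\setminus Z$. Let $\Phi$ consist of one clause for each pattern on $J_j\setminus Z$ that violates row $j$, for every tight $j$, together with unit clauses that fix the bits in $Z$. This gives (a), and $\Phi$ excludes no feasible assignment with the fixed values.

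There are at most $(4NW+1)^T4^{Th}$ ways to fix these values. We have $4NW+1\leqslant n$, $T\leqslant3M$, and $h\leqslant10L$. The best choice therefore retains a fraction at least $\tfrac12e^{-M-3ML-42ML}\geqslant e^{-50ML}$ of all $\alpha$ in $X$. This gives (b). □

Call the assignments counted in Lemma 3(b) *good*. A *cube of order $s$* is a set of assignments obtained by fixing the probe bits in all but $s$ light blocks. We call these $s$ blocks *free*. The next lemma shows that the equations cannot force many free blocks to be empty.

**Lemma 4.** *In the setting of Lemma 3, suppose that a fraction at least $e^{-51ML}$ of a cube of order $s$ satisfies $\Lambda\alpha=\sigma$. Then some solution in this cube has at most $8\sqrt{MLs}$ empty free blocks.*

*Proof.* We may assume that $s\geqslant1$. Let $\alpha^1,\alpha^2\in\{0,1\}^s$ list the first and second probe bits of the free blocks. On the cube, the equations read $\Lambda^1\alpha^1+\Lambda^2\alpha^2=\sigma'$. The vector $\Lambda^1\alpha^1$ takes at most $e^{3ML}$ values. Fixing the most frequent value among the solutions gives a product set $Q_1\times Q_2$ of solutions with density at least $e^{-54ML}$.

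Two subsets of $\{0,1\}^s$ at Hamming distance $d$ have densities whose product is at most $e^{-d^2/s}$. This standard bound follows by applying the bounded differences inequality (McDiarmid 1989) to the distance from one of the sets.

Apply it to $Q_1$ and $\{\mathbf 1-\alpha^2:\alpha^2\in Q_2\}$. We obtain $\alpha^1\in Q_1$ and $\alpha^2\in Q_2$ that agree in at most $\sqrt{54MLs}$ positions. A free block is empty only if its two bits agree. □

## 6. Lower Bounds

Let $X_0$ be the event that the number of light blocks lies in $[\pi N/2,2\pi N]$, no dense block is empty, and $k(x(\omega,\alpha))\geqslant\pi N/8$. A light block is empty with probability $1/4$. By Chernoff bounds, $\Pr[X_0]\geqslant1/2$ whenever $\pi N$ exceeds a sufficiently large constant. On $X_0$, the vector $x(\omega,\alpha)$ is non-zero.

We first eliminate the auxiliary variables.

**Lemma 5.** *Suppose that $\Pr[X_0]\geqslant1/2$. Consider an $\varepsilon$-formulation of the block instance of weight at most $W$, and put $M=3(m+1)L$. There are a vector $b'$ and an event $X\subseteq X_0$ of probability at least $e^{-M}$ on which $Ax(\omega,\alpha)\leqslant b'$. Moreover, every binary $u$ with $Au\leqslant b'$ is non-zero and satisfies*
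$$\mu(u)\geqslant\mu(x(\omega,\alpha))-\varepsilon\qquad\text{for all }(\omega,\alpha)\in X.\tag{6}$$

*Proof.* Let $Q(y,z)$ be the set of binary solutions of $Ax\leqslant b-Fy-fz$. This set is determined by which of the inequalities $(b-Fy-fz)_j\geqslant t$ hold, where $j\leqslant K$ and $t$ is an integer with $|t|\leqslant nW$. These are $H=K(2nW+1)$ affine inequalities in $\mathbb R^{m+1}$. By the standard bound for arrangements, they have at most
$$\sum_{i\leqslant m+1}\binom Hi\leqslant(H+1)^{m+1}\leqslant e^{2(m+1)L}$$
truth patterns.

For each non-zero $x$, choose $y(x)$ as in (F1). The set $Q(y(x),\mu(x))$ is constant on some event $X\subseteq X_0$ of probability at least $\tfrac12e^{-2(m+1)L}\geqslant e^{-M}$. Let $b'$ be a right-hand side that defines this set. Each of its members $u$ is feasible together with $(y(x),\mu(x))$, for every $x$ arising in $X$. Now apply (F2). □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $w\geqslant(NW)^{100}$, then for every $\ell\geqslant1$, every exact formulation of $\mathcal I(N,w,\ell)$ of weight at most $W$ satisfies*
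$$(m+1)\ln^4(Kn)\geqslant cN.$$

*Proof.* By decreasing $c$, we may assume that $N$ is large. Take $\pi=1/16$ and $M=3(m+1)L$, and let $h\leqslant10L$ be as in Lemma 3. Put
$$\delta=\frac1{20h},\qquad s=\Big\lfloor\frac{\delta^2N}{128}\Big\rfloor.$$
If $s\leqslant4096ML$, then $N=O(ML^3)$ and the theorem follows. Suppose instead that $s>4096ML$. Then $M\leqslant N/3$, so we may apply Lemma 5 and then Lemma 3. The resulting frame has at least $N/32$ light blocks.

Leave each probe free with probability $\delta$, and give the other probes uniform bits. We use the switching lemma of Håstad (1986), in the form given by O'Donnell (2014, Section 4.4). It states that a conjunction of clauses of width at most $r$, after such a restriction, has decision tree depth at least $s$ with probability at most $(5\delta r)^s$. For $\Phi$, this probability is at most $2^{-s}$.

The expected number of blocks with two free probes is at least $4s$. The probability that there are fewer than $2s$ is at most $e^{-s/2}$.

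When neither failure occurs, follow the decision tree using uniform bits. At least $s$ blocks still have two free probes. Keep $s$ of them, and give all other probes uniform bits. This expresses the uniform distribution of $\alpha$, apart from mass at most $2e^{-s/2}$, as a mixture of uniform distributions on cubes of order $s$ on which $\Phi$ is constant.

Since $e^{-50ML}-2e^{-s/2}\geqslant e^{-51ML}$, one of these cubes has a fraction at least $e^{-51ML}$ of good assignments. In particular, $\Phi$ is true throughout this cube.

The fraction of the cube with fewer than $s/8$ empty free blocks is at most $e^{-s/32}<e^{-51ML}$. Hence some good assignment gives a vector $x$ with at least $s/8$ empty free blocks. On the other hand, Lemmas 4 and 3(a) give a vector $u$ from the same cube with $Au\leqslant b'$ and at most $8\sqrt{MLs}<s/8$ empty free blocks.

The two vectors agree outside the free blocks, so $k(u)<k(x)$. By (1), $\mu(u)<\mu(x)$, which contradicts (6). □

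To rule out approximate formulations, we must be able to change almost every light block. We make light blocks rare, which shortens the clauses. We then replace the switching lemma by an argument on disjoint clauses, of the kind used by Viola (2009) for approximate majority.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If $w\geqslant(NW)^{100}$ and $1\leqslant\ell\leqslant N/1024$, then every $\tfrac12$-formulation of $\mathcal I(N,w,\ell)$ of weight at most $W$ satisfies*
$$(m+1)\ln^2(Kn)\geqslant c\,\ell\,(Kn)^{-150/\ln(N/\ell)}.$$

*Proof.* Take $\pi=32\ell/N$ and $M=3(m+1)L$. By decreasing $c$, we may assume that $\ell$ is large and $M\leqslant N/3$. Apply Lemma 5 and then Lemma 3.

Build a decision tree for $\Phi$ in stages. At each stage, simplify $\Phi$ under the current assignment, and stop if it is constant. Otherwise, choose a maximal family of its clauses that have pairwise disjoint sets of variables.

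- If the family has at least $51\cdot4^hML$ clauses, abandon the branch. Each clause fails independently with probability at least $4^{-h}$, so $\Phi$ holds on a fraction at most $e^{-51ML}$ of this branch.
- If the family is smaller, query all of its variables. By maximality, every surviving clause loses a literal.

Queries occur in at most $2h$ stages, so the tree has depth at most $204h^24^hML$. The abandoned branches contain good assignments of total mass at most $e^{-51ML}$. Hence some leaf on which $\Phi$ is true has a fraction at least $e^{-50ML}-e^{-51ML}\geqslant e^{-51ML}$ of good assignments.

At this leaf, fix the remaining probe in each partly queried block, choosing the bits so that this fraction does not decrease. We obtain a cube of order at most $2\pi N=64\ell$. No dense block is empty, so Lemmas 4 and 3(a) give a vector $u$ with $Au\leqslant b'$ and
$$k(u)\leqslant204h^24^hML+64\sqrt{\ell ML}.\tag{7}$$

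Every $x$ arising in $X$ has $k(x)\geqslant4\ell$, and thus $\mu(x)\geqslant4/5$. By (6), $\mu(u)\geqslant3/10$, which means that $k(u)\geqslant3\ell/7$. Comparing this with (7) gives $h^24^hML=\Omega(\ell)$.

Finally, $h\leqslant26L/\ln(1/\pi)$ and $1/\pi\geqslant\sqrt{N/\ell}$. Therefore $h^24^h\leqslant16^h\leqslant\exp(150L/\ln(N/\ell))$, and the theorem follows. □

**Corollary 1.** *Fix a positive integer $d$ and $\rho\in(0,1)$, and put $w=2N^{100(d+1)}$. As $N\to\infty$, the following hold for formulations of $\mathcal I(N,w,\ell)$ of weight at most $N^d$.*

*(a) For $1\leqslant\ell\leqslant N$, an exact formulation of polynomial size has $m=\Omega(|P|/\log^4|P|)$. An exact formulation with $m\leqslant N^{1-\rho}$ has $K\geqslant\exp(\Omega(N^{\rho/4}))$.*

*(b) For $\ell=\lfloor N/\ln N\rfloor$, a $\tfrac12$-formulation of polynomial size has $m\geqslant|P|^{1-o(1)}$. For each fixed $\varepsilon\in(0,1)$, however, there is an $\varepsilon$-formulation with $m=O(\log N)$ and $K=\exp(O(\log^3N))$.*

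*(c) For $\ell=\lfloor N^{1-\rho/2}\rfloor$, a $\tfrac12$-formulation with $m\leqslant N^{1-\rho}$ has $K\geqslant N^{\Omega(\log N)}$.*

*Proof.* Here $N\leqslant|P|\leqslant2N$ and $\ln n=O(\log N)$. Part (a) follows from Theorem 2.

In part (b), a polynomial $K$ gives $(Kn)^{150/\ln(N/\ell)}=N^{o(1)}$ in Theorem 3. The upper bound is Theorem 1(b), with $s=O(\log^2N)$.

In part (c), taking logarithms in Theorem 3 gives
$$\frac{300L}{\rho\ln N}+2\ln L\geqslant\frac\rho2\ln N-O(1).$$
Hence $L=\Omega(\log^2N)$. □

**Remark 2.** The proof of Theorem 2 uses the formulation only through Lemma 5, so it also applies to circuits. Let $k_0$ be the most likely value of $k(x)$ on $X_0$ when $\pi=1/16$. Suppose that an OR of ANDs of threshold gates of weight at most $W$, with $K$ gates in total, decides whether $k(x)\geqslant k_0$. One AND gate accepts an event of probability at least $e^{-2L}$ within $X_0\cap\{k=k_0\}$. Running the proof with $M=2L$ shows that $\ln(Kn)=\Omega(N^{1/4})$ under (3).

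## 7. Conclusion

For small-weight formulations of the MMRCP, the choice between patient variables and exponentially many cuts is inherent in the worst case. An exact model with $|P|^{1-\rho}$ auxiliary variables needs a number of constraints that is exponential in a power of $|P|$, whatever those variables represent. Approximation does not avoid the need for $|P|^{1-o(1)}$ auxiliary variables at polynomial size. At quasi-polynomial size, it reduces their number to a logarithm when $\ell$ is a sufficiently large fraction of the cohort.

The results have three limitations. First, we have not removed the weight bound: the proofs require $NW\leqslant w^{1/100}$, and Lemma 2 does not apply to rows that are dominated by a few large coefficients. Second, the hard instances have many more diseases than patients. They do not determine how many auxiliary variables are needed when the population is much larger than the disease set. Third, the bounds concern the size of a complete formulation, and a particular branch-and-cut run may generate far fewer cuts. The first two limitations suggest natural directions for future work, as does closing the gap between Theorems 1(b) and 3.
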